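# A short proof of the Poisson and Gaussian approximation of weighted local empirical processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Einmahl showed that a weighted local empirical process, indexed by a Vapnik–Chervonenkis class of sets, is approximated in probability by Poisson processes when the expected counts stay bounded, and by Wiener processes when they tend to infinity. The hypotheses are a separability condition, an integral test on the weight, and domination and convergence of the mean measures. In the Gaussian case the weights must also be bounded below or satisfy a Donsker condition. We derive both theorems from one inequality, proved by symmetrization and chaining. In the Gaussian theorem the mean measures are compared on pairwise intersections of index sets; an example shows that comparing them on the sets alone would not suffice.

*Mathematics Subject Classification:* 60F17, 60F05, 62G30.

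## 1 Introduction

Let $F_n$ be the empirical distribution function of $n$ independent uniform-$(0,1)$ variables, and consider the tail empirical process

$$w_n(t)=k_n^{-1/2}\big(nF_n(tk_n/n)-tk_n\big),\qquad 0<t\le n/k_n .$$

For $k_n=1$ and $\frac12<\alpha\le1$, the supremum of $|w_n(t)|/t^\alpha$ converges in law to a functional of a Poisson process (Mason (1983)). If $k_n\to\infty$ and $k_n/n\to0$, a Wiener process appears instead. This holds over $t\le 1$ for $0\le\alpha<\frac12$ (Csörgő and Mason (1985)) and over $t\ge1$ for $\frac12<\alpha\le1$ (Mason (1985)).

Einmahl (1995), in work begun with D.M. Mason, obtained these results and many multivariate ones from two theorems in the following setting. Let $S$ be a Polish space with Borel $\sigma$-field $\mathcal S$. For each $n$, let $X_{n,1},\dots,X_{n,n}$ be i.i.d. in $S$, with law $P_{(n)}$ and empirical measure $P_n$. Given $k_n>0$, put

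$$\mu_n=nP_{(n)}/k_n,\qquad v_n=k_n^{-1/2}\,n(P_n-P_{(n)}). \tag{1.1}$$

The problem is to approximate $v_n(A)/q(A)$ uniformly over a class $\mathcal A\subset\mathcal S$, where $q:\mathcal A\to(0,\infty)$ is a weight function.

The original proof needs four propositions on large weights, one for each empirical process and one for each limit. These rest on an exponential inequality of Alexander (1984) and on Bennett-type bounds for Poisson and binomial variables. The Gaussian part then conditions on a random sample size and uses the uniform Donsker theorem of Sheehy and Wellner (1992), with almost sure representations in a non-separable space. Both parts finish with gluing and diagonal selection.

We replace this by Lemma 4.1, a Gaussian tail bound with a crude remainder of order $k_n^{-1/2}$. The point is that this remainder suffices: over dyadic slices of the weight it can be made to sum geometrically. The same lemma handles large weights, small weights and equicontinuity, and the limit processes inherit the resulting bounds. Each coupling is constructed once, for the whole class. The only exponential inequality used for the sample is Hoeffding's, for sums of random signs.

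The ingredients are classical. Slicing by means of the unions $E(u)$ below comes from Alexander (1987) and Einmahl (1995), and the two consequences of the Donsker property in Lemma 4.3 are of the kind found by Alexander (1987). Giné and Koltchinskii (2006) prove weighted central limit theorems for a fixed law by slicing and Talagrand's concentration inequality, which we do not need. Chaining over VC classes is due to Dudley (1978). Symmetrizing and then controlling the random radius is standard; see Giné and Zinn (1984), and Goix, Sabourin and Clémençon (2015) for bounds adapted to rare events. The Poissonization is that of Kac (1949), and coupling through finite-dimensional approximations is in the spirit of Dudley and Philipp (1983). Other Gaussian limit theorems for local processes are in Einmahl and Mason (1997) and Einmahl and Khmaladze (2011).

Sections 2 and 3 state the two theorems, and Section 4 contains the proofs.

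## 2 Approximation by Poisson processes

Fix a $\sigma$-finite measure $\mu$ on $(S,\mathcal S)$. For $u,t>0$ write

$$\mathcal A(u)=\{A\in\mathcal A:q(A)\le u\},\qquad E(u)=\bigcup_{A\in\mathcal A(u)}A,$$

$$\lambda(u)=\mu(E(u)),\qquad h(t)=\inf\{u>0:\lambda(u)\ge t\},$$

with $\inf\emptyset=\infty$. The conditions carry the labels they have in Einmahl (1995). The following five are common to both theorems.

**(A.1)** $\mathcal A$ is a VC class.

**(A.2)** There is a countable $\mathcal D\subset\mathcal A$ such that each $1_A$, $A\in\mathcal A$, is the pointwise limit of a sequence of indicators of sets in $\mathcal D$.

**(A.3)** Every $E(u)$ is measurable.

**(A.5)** $\int_1^\infty t^{-1}\exp(-c\,h^2(t)/t)\,dt<\infty$ for every $c>0$.

**(A.9)** There is a $C\ge1$ such that, for all large $n$, $\mu_n(E(u))\le C\lambda(u)$ for every $u>0$.

Suprema over $\mathcal A$ need not be measurable, so $\to_P$ refers to outer probability $\mathbb P^*$.

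**THEOREM 2.1.** *Let $k_n=1$. Assume (A.1)–(A.3), (A.5), (A.9) and, for every $u>0$,*

**(A.8)** $\sup\{|\mu_n(B)-\mu(B)|:B\in\mathcal S,\ B\subset E(u)\}\to0$,

**(A.10)** $\sup_{A\in\mathcal A(u)}|\mu_n(A)-\mu(A)|/q(A)\to0$.

*Then an extension of the underlying probability space carries Poisson processes $N_n$, each with mean measure $\mu$, such that*

$$\sup_{A\in\mathcal A}\frac{|(nP_n(A)-\mu_n(A))-(N_n(A)-\mu(A))|}{q(A)}\to_P0. \tag{2.1}$$

**DISCUSSION OF THE RESULT.** This is Theorem 2.1 of Einmahl (1995). There it is also assumed that $E(u)$ is closed and that $\lambda$ is continuous (condition (A.4)). We need neither assumption, here or in the next section. Conditions (A.6) and (A.7) of that paper are not hypotheses of either theorem.

## 3 Approximation by Gaussian processes

Put $d(A,A')=\mu(A\triangle A')$. By a Wiener process with time $\mu$ we mean a centered Gaussian process on $\mathcal A$ with covariance $\mu(A\cap A')$, whose paths are uniformly $d$-continuous on each $\mathcal A(u)$. Its existence will come out of the proof. Set

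$$\mathcal A'(u)=\{A\cap A':A,A'\in\mathcal A(u)\}.$$

**THEOREM 3.1.** *Let $k_n\to\infty$ and $k_n/n\to0$. Assume (A.1)–(A.3), (A.5), (A.9) and one of the following two conditions.*

**(A.11)** *$q>1$ on $\mathcal A$, and for every $u>0$*

$$\sup_{B\in\mathcal A'(u)}|\mu_n(B)-\mu(B)|\to0. \tag{3.1}$$

**(A.12)** *For every large $u$: $\mu_n=\mu$ on $\mathcal A'(u)$ for all large $n$; $\mu/q$ is bounded on $\mathcal A(u)$; and, if $\lambda(u)>0$, the class $\{1_A/q(A):A\in\mathcal A(u)\}$ is Donsker for $\nu=\mu(\cdot\cap E(u))/\lambda(u)$.*

*Then an extension of the underlying probability space carries Wiener processes $W_n$, each with time $\mu$, such that*

$$\sup_{A\in\mathcal A}\frac{|v_n(A)-W_n(A)|}{q(A)}\to_P0. \tag{3.2}$$

Here "Donsker" has its usual meaning: the weighted empirical process of an i.i.d. sample from $\nu$ converges weakly, in the supremum norm, to a tight Gaussian limit.

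**DISCUSSION OF THE RESULT.** This is Theorem 3.1 of Einmahl (1995), with the class on which $\mu_n$ and $\mu$ are compared made explicit. The original proof uses (3.1) on intersections under (A.11). Under (A.12) it uses equality of $\mu_n$ and $\mu$ as measures on $E(u)$, which is more than we require.

If the two conditions were read as referring only to $\mathcal A(u)\cup\{E(u)\}$, the theorem would be false. To see this, take $S=\mathbb R^2$ and let $\mu$ be the uniform law on the unit square. Let the restriction of $\mu_n$ to the square be the uniform law on its diagonal. Let $\mathcal A$ consist of the sets $A_t=[0,t]\times[0,1]$, $0\le t\le1$, with weights $2+t$, and of $B=[0,1]\times[0,\frac12]$, with weight $3$. Then $\mu_n=\mu$ on $\mathcal A$ and at every $E(u)$, and all the other hypotheses hold, including (A.4). But $(v_n(A_{1/2}),v_n(B))$ has a normal limit with covariance $\frac12$, whereas $\mu(A_{1/2}\cap B)=\frac14$.

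## 4 Proofs of the theorems

Throughout, (A.1)–(A.3), (A.5) and (A.9) are in force, and $n$ is so large that (A.9) applies and $k_n\ge1$. We use two textbook facts; see van der Vaart and Wellner (1996), Theorem 2.6.4 and Lemmas 2.3.1 and 2.3.7.

**FACT 4.1** (Dudley's covering bound). *Let $\mathcal E$ be a VC class of measurable subsets of $F$, let $m$ be a measure with $m(F)\le r<\infty$, and let $0<\delta\le r$. Then $\mathcal E$ has a subclass of at most $(2r/\delta)^V$ sets such that each $G\in\mathcal E$ satisfies $m(G\triangle G')<\delta$ for some $G'$ in the subclass. Here $V$ depends only on an upper bound for the VC index.*

**FACT 4.2** (symmetrization). *Let $\xi_1,\dots,\xi_n$ be independent symmetric signs, independent of the sample. For a countable class $\mathcal E\subset\mathcal S$ put*

$$\Delta(\mathcal E)=\sup_{G\in\mathcal E}n|P_n(G)-P_{(n)}(G)|,\qquad R(\mathcal E)=\sup_{G\in\mathcal E}\Big|\sum_{i=1}^n\xi_i1_G(X_{n,i})\Big|.$$

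*Then $\mathbb E\Delta(\mathcal E)\le2\,\mathbb ER(\mathcal E)$. If $t>0$ and $t^2\ge8\sup_{G\in\mathcal E}nP_{(n)}(G)$, then $\mathbb P(\Delta(\mathcal E)>t)\le4\,\mathbb P(R(\mathcal E)>t/4)$.*

Let $\mathcal C=\{A\setminus A':A,A'\in\mathcal A\cup\{\emptyset,S\}\}$, and define the countable class $\mathcal C_0$ in the same way from $\mathcal D$. For $F\in\mathcal S$ let $\mathcal E(F)=\{G\cap F:G\in\mathcal C_0\}$. This class contains $F$, and its VC index is bounded in terms of that of $\mathcal A$. For $b>0$ set

$$Z_n(F,b)=\sup\{|v_n(G)|:G\in\mathcal E(F),\ \mu_n(G)<b\}.$$

This is a random variable. By (A.2) and dominated convergence, it bounds $|v_n(G)|$ for every $G\in\mathcal C$ with $G\subset F$ and $\mu_n(G)<b$.

**LEMMA 4.1.** *There is a constant $K$, depending only on the VC index of $\mathcal A$, such that whenever $\mu_n(F)\le a<\infty$, $0<b\le a$ and $x\ge(Kb\log(2a/b))^{1/2}$,*

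$$\mathbb P(Z_n(F,b)>x)\le8\exp\Big(-\frac{x^2}{Kb}\Big)+\frac Kb\sqrt{\frac a{k_n}}. \tag{4.1}$$

**PROOF.** First fix the sample, and let $\mathcal E\subset\mathcal E(F)$. Suppose that $F$ contains at most $r$ sample points and each $G\in\mathcal E$ at most $s$, where $0<s\le r$. We claim that, for a constant $K_0\ge1$ and all $y\ge0$,

$$\mathbb P_\xi\Big(R(\mathcal E)>K_0\sqrt{s(\log(2r/s)+y)}\Big)\le2e^{-y}. \tag{4.2}$$

Put $\pi_0G=\emptyset$. For $l\ge1$, let $\pi_lG$ be an approximation to $G$ from Fact 4.1 with $m=nP_n$ and $\delta=4^{-l}s$. For large $l$, the sets $\pi_lG$ and $G$ contain the same sample points. There are at most $e^{H_l}$ pairs $(\pi_{l-1}G,\pi_lG)$, where $H_l=2V\log(2\cdot4^lr/s)$. The two sets of a pair differ in at most $5\cdot4^{-l}s$ sample points. By Hoeffding's inequality and a union bound, outside an event of probability $\sum_{l\ge1}2e^{-l-y}\le2e^{-y}$ we have

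$$\Big|\sum_i\xi_i(1_{\pi_lG}-1_{\pi_{l-1}G})(X_{n,i})\Big|\le2^{-l}\sqrt{10s(H_l+l+y)}$$

for all $l$ and $G$. Summing over $l$ gives (4.2).

We use (4.2) twice. With $r=s=nP_n(F)$ it gives $\mathbb E_\xi R(\mathcal E(F))\le K_1(nP_n(F))^{1/2}$. Write $\Delta=\Delta(\mathcal E(F))$. By Fact 4.2 and Jensen's inequality, $\mathbb E\Delta\le2K_1(k_na)^{1/2}$, and so

$$\mathbb P(\Delta>k_nb)\le2K_1b^{-1}\sqrt{a/k_n}.$$

Now take $\mathcal E=\{G\in\mathcal E(F):\mu_n(G)<b\}$ and $K=\max(64K_0^2,8K_1)$. On $\{\Delta\le k_nb\}$, (4.2) applies with $r=2k_na$ and $s=2k_nb$. For $y=x^2/(Kb)\ge\log(2a/b)$, the threshold in (4.2) is at most $x\sqrt{k_n}/4$. Since $x^2\ge8b$, Fact 4.2 yields

$$\mathbb P(Z_n(F,b)>x)\le4\,\mathbb P\big(R(\mathcal E)>x\sqrt{k_n}/4\big)\le8e^{-y}+4\,\mathbb P(\Delta>k_nb).\qquad\square$$

Next we slice the class. For $j\in\mathbb Z$ put

$$\mathcal A_j=\{A\in\mathcal A:2^{j-1}<q(A)\le2^j\},\qquad E_j=E(2^j),\qquad a_j=4^{-j}\lambda(2^j).$$

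Let $b_j=a_j$ for $j\ge0$, and $b_j=4^{-j}\sup_{A\in\mathcal A_j}\mu(A)$ for $j<0$. Thus $b_j\le a_j$. We use the conventions $\sup\emptyset=0$ and $e^{-c/0}=0$.

**LEMMA 4.2.** *For every $c>0$, $\sum_{j\ge0}e^{-c/a_j}<\infty$. In particular, $a_j\to0$ as $j\to\infty$, and $\lambda$ is finite.*

**PROOF.** Integrate $cut^{-2}e^{-cu^2/t}$ over the region $\{u\ge1,\ 0<t\le\lambda(u)\}$, on which $u\ge1\vee h(t)$. Tonelli's theorem and (A.5) give

$$\int_1^\infty e^{-cu^2/\lambda(u)}\frac{du}u\le\frac12\int_0^\infty e^{-c(1\vee h(t))^2/t}\frac{dt}t<\infty.$$

For $2^j\le u\le2^{j+1}$ we have $u^2/\lambda(u)\le4/a_j$. Hence $\sum_{j\ge0}e^{-4c/a_j}<\infty$, and $c$ is arbitrary. $\square$

On each slice we add a little to the variance bound, enough to make the remainder in (4.1) geometric in $j$. Define

$$\theta_{n,j}=(4^jk_n)^{-1/4},\qquad Z_{n,j}=Z_n\big(E_j,\,4^j(Cb_j+\theta_{n,j})\big).$$

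**PROPOSITION 4.1.** *For each $\varepsilon>0$ there are $\eta_0,c,L>0$, not depending on $n$ or $j$, such that*

$$\mathbb P(Z_{n,j}>\varepsilon2^{j-1})\le8e^{-c/b_j}+L\theta_{n,j}\qquad\text{whenever }a_j\vee\theta_{n,j}\le\eta_0. \tag{4.3}$$

**PROOF.** Write $\theta=\theta_{n,j}$ and take $\eta_0=(C+1)^{-1}\min(1,\varepsilon^2/(4K))$. Apply Lemma 4.1 with

$$F=E_j,\qquad a=4^j(Ca_j+\theta),\qquad b=4^j(Cb_j+\theta),\qquad x=\varepsilon2^{j-1}.$$

This is allowed because $Kb\log(2a/b)\le Ka\le x^2$. As $a\le4^j$ and $b\ge4^j\theta$, the second term of (4.1) is at most $K2^{-j}k_n^{-1/2}/\theta=K\theta$. The first is at most

$$8e^{-\varepsilon^2/(8KCb_j)}+8e^{-\varepsilon^2/(8K\theta)},$$

and the last summand is at most $64K\theta/\varepsilon^2$. $\square$

For a signed measure $z$ on $E_j$, write $\|z\|_j=\sup_{G\in\mathcal E(E_j)}|z(G)|$. By (A.2), this bounds $|z|$ on $\mathcal A_j$. For $j\ge0$, (A.9) makes the restriction on $\mu_n(G)$ in $Z_{n,j}$ void, so $Z_{n,j}=\|v_n\|_j$. Also $\theta_{n,j}\le2^{-j/2}$. Summing (4.3) over $j>J$ and using Lemma 4.2, we obtain, in the setting of either theorem,

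$$\lim_{J\to\infty}\limsup_{n\to\infty}\mathbb P^*\Big(\sup_{q(A)>2^J}\frac{|v_n(A)|}{q(A)}>\varepsilon\Big)=0\qquad\text{for all }\varepsilon>0. \tag{4.4}$$

**PROOF OF THEOREM 2.1.** All auxiliary randomness is placed on a product extension of the given space. Continue the $n$th sample to an infinite i.i.d. sequence, and let $\tau_n$ be an independent Poisson$(n)$ variable. Then $\sum_{i\le\tau_n}\delta_{X_{n,i}}$ is a Poisson process with mean measure $\mu_n$. Keep its points independently, a point at $x$ with probability $\frac{d(\mu_n\wedge\mu)}{d\mu_n}(x)$. Then add an independent Poisson process with mean measure $(\mu-\mu_n)^+$. The result $N_n$ is a Poisson process with mean measure $\mu$.

Count the expected number of points of $E(u)$ that are inserted or deleted on the way from $nP_n$ to $N_n$. Since $\mathbb E|\tau_n-n|\le n^{1/2}$, conditions (A.8) and (A.9) give, for every $u>0$,

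$$\mathbb P\big(N_n\ne nP_n\text{ on }E(u)\big)\le n^{-1/2}\mu_n(E(u))+|\mu_n-\mu|(E(u))\to0. \tag{4.5}$$

By (4.5) and (A.10), the supremum in (2.1), restricted to any $\mathcal A(2^J)$, tends to $0$ in probability.

By (4.5) and (A.8), $\|v_n\|_j-\|N_n-\mu\|_j\to_P0$ for each $j\ge0$. The law of $\|N_n-\mu\|_j$ does not depend on $n$, so it is the weak limit of the law of $Z_{n,j}$. By the portmanteau theorem it satisfies (4.3), with $\theta_{n,j}=2^{-j/2}$. Hence (4.4) also holds with $N_n-\mu$ in place of $v_n$. Letting $n\to\infty$ and then $J\to\infty$ proves (2.1). $\square$

In the Gaussian case we must also control small weights. Under (A.11) there are none. To read off what (A.12) says about them, we use two standard necessary conditions for the Donsker property. They are van der Vaart and Wellner (1996), Corollary 2.3.13, and Sudakov's bound as in Ledoux and Talagrand (1991), Corollary 3.19.

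**FACT 4.3.** *Let $\mathcal F$ be a $\nu$-Donsker class.*

*(a) $\nu^*(\sup_{f\in\mathcal F}|f-\nu f|>x)=o(x^{-2})$ as $x\to\infty$.*

*(b) The largest size of a subset of $\mathcal F$ whose distinct members satisfy $\operatorname{Var}_\nu(f-g)\ge1/y$ is finite for each $y>0$, and is at most $e^{o(y)}$ as $y\to\infty$.*

**LEMMA 4.3.** *Under (A.11) or (A.12), $\lambda(t)=o(t^2)$ as $t\downarrow0$, and $\sum_{j<0}e^{-c/b_j}<\infty$ for every $c>0$.*

**PROOF.** Both claims are trivial under (A.11), or if $\lambda\equiv0$. Otherwise fix a large $u\ge1$ with $\lambda(u)>0$. Let $\mathcal F$ be the class in (A.12), and let $M=\sup_{f\in\mathcal F}\nu f<\infty$. For $t\le u$ we have $\sup_{f\in\mathcal F}|f-\nu f|\ge1/t-M$ on $E(t)$. So the first claim follows from Fact 4.3(a).

Choose $j_0<0$ with $\nu(E_{j_0})\le\frac12$. For each $j\le j_0$ with $b_j>0$, pick $A_j\in\mathcal A_j$ with $\mu(A_j)\ge4^jb_j/2$, and put $f_j=1_{A_j}/q(A_j)$. If $i\le j-2$, then $q(A_i)\le q(A_j)/2$, and therefore $|f_i-f_j|\ge f_i/2$. Since $f_i-f_j$ vanishes outside $E_{j_0}$, the Cauchy–Schwarz inequality gives

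$$\operatorname{Var}_\nu(f_i-f_j)\ge\tfrac12\nu\big((f_i-f_j)^2\big)\ge\tfrac18\nu(f_i^2)\ge\frac{b_i}{16\lambda(u)}.$$

Apply Fact 4.3(b) to the even and the odd indices separately. It shows that $m(y)=\#\{j\le j_0:b_j\ge1/y\}$ is finite and at most $e^{o(y)}$. Thus

$$\sum_{j\le j_0}e^{-c/b_j}=\int_0^\infty m(y)\,ce^{-cy}\,dy<\infty.\qquad\square$$

**PROPOSITION 4.2.** *Under the assumptions of Theorem 3.1, (4.4) remains true with the supremum taken over $q(A)\le2^{-J}$.*

**PROOF.** For large $n$ we have $\mu_n=\mu$ on $\mathcal A(1)$, which under (A.11) is empty. So $Z_{n,j}$ bounds $|v_n|$ on $\mathcal A_j$ for all $j<0$.

Fix $\eta\in(0,\eta_0]$. By Lemma 4.3, we may take $J\ge1$ so large that $a_j\le\eta_0$ for $j\le-J$. By (4.3), the slices with $j\le-J$ and $\theta_{n,j}\le\eta$ contribute a probability of at most

$$8\sum_{j\le-J}e^{-c/b_j}+4L\eta. \tag{4.6}$$

On the remaining slices, $q(A)\le t_n:=\eta^{-2}k_n^{-1/2}$. Put $\rho_n=\sup_{t\le t_n}\lambda(t)/t^2$, which tends to $0$ by Lemma 4.3. The expected number of sample points in $E(t_n)$ is at most $Ck_n\lambda(t_n)\le C\eta^{-4}\rho_n\to0$. If there are no such points, then for all $A\in\mathcal A(t_n)$

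$$\frac{|v_n(A)|}{q(A)}=\frac{k_n^{1/2}\mu_n(A)}{q(A)}\le\frac{Ck_n^{1/2}\lambda(q(A))}{q(A)}\le C\eta^{-2}\rho_n\to0.$$

Thus (4.6) bounds the upper limit in $n$. Now let $J\to\infty$ and then $\eta\downarrow0$. $\square$

**PROOF OF THEOREM 3.1.** Note that (3.1) holds under (A.12) as well. For a function $z$ on $\mathcal A$ write

$$T_J(z)=\sup\{|z(A)|/q(A):q(A)\le2^{-J}\text{ or }q(A)>2^J\},$$

$$\omega_{J,\delta}(z)=\sup\{|z(A)-z(A')|:A,A'\in\mathcal A(2^J),\ d(A,A')<\delta\}.$$

For the pairs in the second supremum, (3.1) gives $\mu_n(A\setminus A')=\mu_n(A)-\mu_n(A\cap A')<2\delta$ once $n$ is large. Hence $\omega_{J,\delta}(v_n)\le2Z_n(E_J,2\delta)$. For small $\delta$, apply Lemma 4.1 with $a=C\lambda(2^J)+1$, $b=2\delta$ and $x=\varepsilon/2$. The remainder in (4.1) vanishes as $n\to\infty$. Together with (4.4) and Proposition 4.2, this shows that for all $\varepsilon>0$

$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathbb P^*(\omega_{J,\delta}(v_n)>\varepsilon)=0\ \text{ for each }J,\qquad\lim_{J\to\infty}\limsup_{n\to\infty}\mathbb P^*(T_J(v_n)>\varepsilon)=0. \tag{4.7}$$

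By Fact 4.1, each $\mathcal A(2^J)$ is totally bounded for $d$. Choose a countable $\mathcal T\subset\mathcal A$ that meets every slice in a $d$-dense subset of that slice. The summands of $v_n(A)$ are bounded by $k_n^{-1/2}\to0$, and

$$\operatorname{Cov}(v_n(A),v_n(A'))=\mu_n(A\cap A')-\frac{k_n}n\mu_n(A)\mu_n(A')\to\mu(A\cap A').$$

By Lindeberg's theorem, $v_n|_{\mathcal T}$ converges in law, in the Polish space $\mathbb R^{\mathcal T}$, to a centered Gaussian family $Y$ with covariance $\mu(A\cap A')$.

Restricted to $\mathcal T$, the functionals $T_J$ and $\omega_{J,\delta}$ are lower semicontinuous on $\mathbb R^{\mathcal T}$. So $Y$ inherits (4.7), by the portmanteau theorem. In particular, $Y$ is almost surely uniformly continuous on each $\mathcal T\cap\mathcal A(2^J)$, and it extends by continuity to a Wiener process $W$ with time $\mu$. The extension does not change $\omega_{J,\delta}$. It at most doubles $T_J$, because $q$ varies by a factor of at most $2$ on a slice. Thus $W$ satisfies (4.7) too.

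Skorokhod's representation theorem in $\mathbb R^{\mathcal T}$ gives copies $Y_n'$ of $v_n|_{\mathcal T}$ and $Y'$ of $Y$ with $Y_n'\to Y'$ almost surely. Adjoin independent uniform variables to the given space, and use them to draw $Y_n$ from the conditional law of $Y'$ given $Y_n'$, evaluated at $v_n|_{\mathcal T}$ (Kallenberg (2002), Theorems 4.30 and 6.10). Then $(v_n|_{\mathcal T},Y_n)$ has the law of $(Y_n',Y')$. Let $W_n$ be the continuous extension of $Y_n$. It is a Wiener process with time $\mu$, it satisfies (4.7), and $v_n(A)-W_n(A)\to_P0$ for each $A\in\mathcal T$.

Finally, choose a finite $\mathcal H\subset\mathcal T\cap\mathcal A(2^J)$ such that every set in $\mathcal A(2^J)$ is at distance less than $\delta$ from $\mathcal H$. The supremum in (3.2) is at most

$$T_J(v_n)+T_J(W_n)+2^J\Big(\omega_{J,\delta}(v_n)+\omega_{J,\delta}(W_n)+\max_{A\in\mathcal H}|v_n(A)-W_n(A)|\Big).$$

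Let $n\to\infty$, then $\delta\downarrow0$, then $J\to\infty$. By (4.7), this proves (3.2). $\square$
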